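# The Exact Regret of Online Recommendation from Unordered Voting Records

Claude

*Autonomous unpublished manuscript*

Abstract— **A recommendation system rates objects from the votes of $N$ experts, who may abstain, and learns from binary feedback. Under log loss, the average weight updating rule stays within $\ln N$ of every expert on the rounds where that expert votes, but its weights depend on the order of past rounds. We determine exactly which horizon-independent regret bounds can be guaranteed, against arbitrary feedback, by rules that see the whole history but not its order. For every family of possible voter sets, and every mixable proper loss with continuous positive curvature, they are the bounds obtained by running a separate learner for each voter set, and no others. When all voter sets are possible, the best log-loss bound is $(1+o(1))\,2^{N-1}\ln N$. The converse holds even if availability is i.i.d. and each expert always casts the same vote. For log loss and unrestricted availability, we also show that a rule given the unordered history for free needs at least $cN/\ln^3B-1$ further bits to guarantee regret $B\ge2$ over $CNB\ln B$ or more rounds, where $c,C>0$ are absolute constants.**

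## I. INTRODUCTION

A rating site has to decide how far to trust each of its voters, or experts. It can do so in two ways. It can keep a running weight for each expert and adjust it whenever the user, Alice, reports on an object. Or it can keep a table of who voted, what they said and what Alice thought, and compute its ratings from that table. The second design has clear advantages: tables can be merged, entries can be deleted, and anyone can recompute a rating.

Both views appear in the work of Truong, Kiyavash and Borkar [1]. Their algorithm keeps running weights, and its loss bound has the additive term $\ln N$. Their account of whom it should trust is given by an index of availability and accuracy, which can be estimated from the table. To connect the two, they treat the normalizing factors of the update as i.i.d. These factors depend on the current weights, however, and so the weights depend on the order of the rounds.

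This raises the question of whether any index, or any other way of using the table, can deliver the guarantee of the running weights. We call a rule *order-free* if it depends on the past only through the multiset of past rounds. We place no limit on its computation or storage. Our results are the following.

- We find the exact set of regret vectors that order-free rules can guarantee over all horizons and all feedback sequences (Theorem 1). The result covers every family of voter sets and every mixable proper loss with continuous positive curvature. It is optimal to treat different voter sets as unrelated problems, even if they differ in one member. Under log loss with unrestricted availability, $\ln N$ becomes $(1+o(1))2^{N-1}\ln N$.
- We show that the cost appears early. Under log loss, when experts attend by fair coin flips and the feedback is adversarial, every order-free rule has regret $\Omega(\min\{T/\ln^2T,\,2^N\})$ at horizon $T$ (Theorem 2).
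- We extend the lower bound to rules that see the order and may keep any short summary of it next to the table (Theorem 3). Under log loss with unrestricted availability, regret $O(\ln N)$ over a long enough horizon requires $\Omega(N/(\ln\ln N)^3)$ bits of summary. Thus a running state of nearly linear size is needed even when the table is free.

Section II reviews earlier work and Section III gives the model. The three theorems are proved in Sections IV, V and VI. Section VII concludes.

## II. RELATED WORKS

The update used in [1] is the specialist algorithm of Freund et al. [2], who bounded its regret to each expert on the rounds where that expert is awake. Chernov and Vovk [3] treat general mixable losses. For experts who never sleep, the optimal constant in front of $\ln N$ is due to Vovk [4] and Haussler et al. [5], and it is attained by an order-free rule. Our Lemma 1 is a known fact from this line of work. The device of placing all votes near a point where the loss is least mixable also comes from there.

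Kleinberg et al. [6] compare the total loss with that of the best ranking of the experts. Exponential weighting over rankings is order-free, so the obstacle studied here does not arise for their benchmark.

Blum and Lykouris [7] use per-expert regret to obtain guarantees for overlapping groups. They consider running a separate learner on each intersection of groups, and note its exponential dependence on the number of groups. That construction is the easy half of Theorem 1. Our contribution is the converse.

The link between path independence and potential functions is familiar from market making [8], and from the work of Gofer and Mansour [9] on rules that depend only on cumulative losses. Lemma 2 is in this spirit, with one approximate potential for each expert. A recent paper [10] shows that order invariance forces an exponential-family structure on a class of parametric online learners. We allow arbitrary functions of the unordered history and ask about their regret. Memory bounds for prediction with experts, such as those of Peng and Rubinstein [11], charge for all storage, whereas in Theorem 3 the unordered history is free.

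## III. SETTING

The experts are $1,\dots,N$. Let $\mathcal A$ be a nonempty family of sets of experts. In round $t$, a set $E_t\in\mathcal A$ is awake and each $i\in E_t$ casts a vote $x_t^i\in(0,1)$. The system issues a rating $\hat y_t\in[0,1]$, and Alice returns $y_t\in\{0,1\}$. We allow $E_t=\emptyset$, in which case the round counts for no expert.

We consider proper losses of the form
$$\ell(p,1)=\int_p^1(1-u)w(u)\,du,\qquad \ell(p,0)=\int_0^p u\,w(u)\,du, \tag{1}$$
where the curvature $w$ is continuous and positive on $(0,1)$. We assume that the loss is mixable, which means
$$c_\ell:=\sup_{0<u<1}u(1-u)w(u)<\infty. \tag{2}$$
Log loss has $w(u)=1/(u(1-u))$ and $c_\ell=1$. Square loss has $w=2$ and $c_\ell=1/2$. The regret to expert $i$ is
$$R_{i,T}=\sum_{t=1}^T I\{i\in E_t\}\big(\ell(\hat y_t,y_t)-\ell(x_t^i,y_t)\big).$$

For log loss, the rule of [1], [2] starts from $p_1^i=1/N$ and sets
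$$\hat y_t=\frac{\sum_{i\in E_t}p_t^ix_t^i}{\sum_{i\in E_t}p_t^i},\qquad p_{t+1}^i=p_t^i\,e^{\ell(\hat y_t,y_t)-\ell(x_t^i,y_t)}\quad(i\in E_t). \tag{3}$$
Sleeping experts keep their weights. The total weight is conserved and $p_{T+1}^i=e^{R_{i,T}}/N$, so $R_{i,T}\le\ln N$.

This rule depends on order. Take three experts and two good objects. Experts 1 and 2 vote $2/3$ and $1/3$ on one object, and experts 2 and 3 vote $2/3$ and $1/3$ on the other. The two orders give the weights $(28,20,15)/63$ and $(21,14,10)/45$.

The *record* $H_t$ is the multiset of the triples $(E_k,(x_k^i)_{i\in E_k},y_k)$ with $k\le t$. A rule is *order-free* if
$$\hat y_t=\varphi\big(H_{t-1},E_t,(x_t^i)_{i\in E_t}\big)$$
for some function $\varphi$. Such a rule knows $t$ from the size of the record. Examples are all rules based on accumulated availability and accuracy, Bayesian prediction in any model with conditionally i.i.d. rounds, and regularized empirical risk minimization over any class, refitted in every round.

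Theorems 1 and 2 hold in a restricted *stochastic model*. There, the sets $E_t$ are i.i.d. with a law $\Gamma$ whose support is $\mathcal A$, and expert $i$ always casts the same vote $x^i$. Alice follows a *policy*, which gives the probability $q_t$ of $y_t=1$ as a function of the earlier rounds and of $E_t$. In this model a record is a multiset of pairs $(A,y)$.

## IV. REGRET OF ORDER-FREE RULES

In the proofs we divide the loss by $c_\ell$, so that $c_\ell=1$. For a reference probability $\theta\in(0,1)$, define the *gain* of a rating $p$ by
$$g(p,y)=\ell(\theta,y)-\ell(p,y).$$

### A. Preliminary lemmas

**Lemma 1.** *(a) If $y$ is Bernoulli$(\theta)$, then $\mathbb E e^{g(p,y)}\le1$, and hence $\mathbb E g(p,y)\le0$, for all $p\in[0,1]$.*

*(b) For any votes $x^i$ and any probability vector $(\omega_i)$, some rating $p$ satisfies $\sum_i\omega_ie^{\ell(p,y)-\ell(x^i,y)}\le1$ for both values of $y$.*

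*Proof.* (a) The expectation equals 1 at $p=\theta$. Its derivative in $p$ is
$$w(p)\big[\theta(1-p)e^{g(p,1)}-(1-\theta)p\,e^{g(p,0)}\big].$$
For $p\ge\theta$, (2) gives
$$g(p,1)-g(p,0)=\int_\theta^pw(u)\,du\le\ln\frac{p(1-\theta)}{(1-p)\theta},$$
so the derivative is nonpositive. In the same way it is nonnegative for $p\le\theta$. The endpoints follow by taking limits.

(b) Call the sum $u_y(p)$. We have $u_1\ge1\ge u_0$ at the smallest vote, and the reverse at the largest. So $u_0(p)=u_1(p)$ at some $p$ between them. Part (a) with $\theta=p$ gives $pu_1(p)+(1-p)u_0(p)\le1$. □

Now fix a horizon $T$ and an order-free rule in the stochastic model. Suppose that $\mathbb ER_{i,T}\le B_i<\infty$ for every expert and every policy. In particular, the rule never risks an infinite loss while some expert is awake.

Let $L_i(h)$ be the total gain of expert $i$ in the record $h$. Let $G_{i,t}$ be the gain of the rule on the rounds up to $t$ in which $i$ is awake. Then
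$$R_{i,t}=L_i(H_t)-G_{i,t}.$$
Write $r_i(h,A,y)$ for the increment of this regret when the round $(A,y)$ follows the record $h$. The largest expected regret that Alice can still cause is given by $V_i(h)=0$ for $|h|=T$, and otherwise by
$$V_i(h)=\sum_A\Gamma(A)\max_{y}\big[r_i(h,A,y)+V_i(h+(A,y))\big]. \tag{4}$$
This is a function of the record because the rule is order-free. Put $Q_i=L_i+V_i$.

For a function $\Phi$ on records, write
$$\nabla_A\Phi(h)=\Phi(h+(A,1))-\Phi(h+(A,0)).$$
Let $a(h,A)=g(\hat y,1)-g(\hat y,0)$, where $\hat y$ is the rating issued at $(h,A)$. The term for $y=1$ minus the term for $y=0$ in the maximum in (4) is
$$e_i(h,A)=\begin{cases}\nabla_AQ_i(h)-a(h,A)&\text{if }i\in A,\\ \nabla_AQ_i(h)&\text{if }i\notin A.\end{cases} \tag{5}$$
The next lemma says that $e_i$ is small on average. Thus $Q_i$ hardly reacts to rounds that $i$ misses, and $Q_i,Q_j$ react almost equally to rounds that both attend.

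**Lemma 2.** *(a) $Q_i\ge L_i$.*

*(b) Under every policy, $\mathbb EQ_i(H_t)\le B_i+\mathbb EG_{i,t}$ for all $t\le T$.*

*(c) If the policy keeps every $q_t$ in $[\eta,1-\eta]$, then*
$$\eta\sum_{t=1}^T\mathbb E|e_i(H_{t-1},E_t)|\le B_i-\mathbb ER_{i,T}.$$

*Proof.* Whatever the rating, one of the two outcomes makes $r_i\ge0$. Backward induction gives $V_i\ge0$, which is (a).

Let
$$M_t=R_{i,t}+V_i(H_t)=Q_i(H_t)-G_{i,t}.$$
The policy that always picks the maximizer in (4) has expected regret $V_i(\emptyset)$, so $M_0\le B_i$. Any policy picks the other outcome with probability at least $\min(q_t,1-q_t)$. Therefore
$$\mathbb E[M_t-M_{t-1}]\le-\mathbb E\big[\min(q_t,1-q_t)\,|e_i(H_{t-1},E_t)|\big].$$
Summing proves (b). It also proves (c), since $M_T=R_{i,T}$. □

We also need a standard $L^1$ Poincaré inequality for the binomial law.

**Lemma 3.** *Let $S_n$ be binomial$(n,\theta)$. There is a constant $C_\theta$ such that, for all $n\ge1$ and all $f$,*
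$$\mathbb E|f(S_n)-\mathbb Ef(S_n)|\le C_\theta\sqrt n\;\mathbb E|f(S_{n-1}+1)-f(S_{n-1})|.$$

*Proof.* Let $P_k=\mathbb P(S_n>k)$. Writing $f$ as a sum of its increments bounds the left side by
$$\sum_{k=0}^{n-1}2P_k(1-P_k)\,|f(k+1)-f(k)|.$$
Let $\Delta_k=\mathbb E[S_n\mid S_n>k]-\mathbb E[S_n\mid S_n\le k]$. Then
$$P_k(1-P_k)\Delta_k=\mathbb E\big[(S_n-n\theta)I\{S_n>k\}\big]=n\theta(1-\theta)\,\mathbb P(S_{n-1}=k),$$
where the last step is de Moivre's identity [12].

The two conditional means increase with $k$ and lie on opposite sides of $n\theta$. Comparison with $k=\lfloor n\theta\rfloor$ shows that one of them is at distance at least $\frac12\mathbb E|S_n-n\theta|$ from $n\theta$. By the central limit theorem, this distance is at least a positive constant times $\sqrt n$. The same then holds for $\Delta_k$, and the claim follows. □

### B. The exact region

**Theorem 1.** *Let the loss satisfy (1) and (2). Let $\mathcal A$ be any family of voter sets, $\Gamma$ any law with support $\mathcal A$, and $B_1,\dots,B_N$ real numbers. The following are equivalent.*

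*(i) Some order-free rule has $R_{i,T}\le B_i$ for all $i$, all $T$, and all sequences with awake sets in $\mathcal A$.*

*(ii) For every $T$ and every choice of constant votes, some order-free rule has $\mathbb ER_{i,T}\le B_i$ in the stochastic model, for all $i$ and all policies. The rule may depend on $T$, $\Gamma$ and the votes.*

*(iii) There are probability vectors $\pi_A$ on the nonempty sets $A\in\mathcal A$ such that*
$$B_i\ \ge\ c_\ell\sum_{A\in\mathcal A:\,i\in A}\ln\frac1{\pi_A(i)}\qquad\text{for every }i. \tag{6}$$

*Proof.* Assume (iii). When $A$ is awake, give each $i\in A$ a weight proportional to $\pi_A(i)e^{-\lambda_{A,i}}$. Here $\lambda_{A,i}$ is the loss of $i$ on the earlier rounds whose awake set was exactly $A$. Issue the rating from Lemma 1(b). This rule is order-free. If $R^A_i$ is the regret on those rounds, then $\sum_{i\in A}\pi_A(i)e^{R_i^A}$ starts at 1 and never increases. Hence $R_i^A\le\ln(1/\pi_A(i))$, and summing over $A$ gives (i).

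Clearly (i) implies (ii). We now assume (ii) and prove (iii). The plan is to show that each $Q_i$ splits into a sum over voter sets, and that the term for a set is shared by all its members.

*Step 1: Votes and a good round.* Fix $\mu>0$ and $\theta\in(0,1)$, to be chosen in Step 5. Put
$$v_i=\mu i,\qquad \sigma^2=\theta(1-\theta),\qquad \rho=\sigma^2w(\theta)\le1.$$
We let $T\to\infty$. Implied constants may depend on $\ell,N,\Gamma,\mu,\theta$ and the $B_i$. Expert $i$ votes
$$x^i=\theta+\frac{v_i}{\sigma w(\theta)\sqrt T}.$$
By (1),
$$g(x,y)=(y-\theta)\int_\theta^xw(u)\,du-\int_\theta^x(u-\theta)w(u)\,du.$$
Since $w$ is continuous,
$$g(x^i,y)=\alpha_i\frac{y-\theta}{\sigma\sqrt T}-\frac{\beta_i}{T},\qquad \alpha_i\to v_i,\quad\beta_i\to\frac{v_i^2}{2\rho}. \tag{7}$$

Take the rule provided by (ii) and the policy $q_t\equiv\theta$. Lemma 1(a) and (7) give $\mathbb ER_{i,T}\ge-O(1)$. By Lemma 2(c), there is a round $t=t(T)\in(T/2,T]$ with
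$$\sum_i\mathbb E|e_i(H_{t-1},E_t)|=O(1/T). \tag{8}$$
Fix this $t$. Pass to a subsequence on which $t/T\to\tau\in[1/2,1]$, and put $\tau_A=\tau\Gamma(A)$.

*Step 2: Feedback tapes.* Give each $A\in\mathcal A$ a tape $Y_A=(Y_{A,1},\dots,Y_{A,T})$ of Bernoulli$(\theta)$ bits. All bits are independent of each other and of the awake sets. Let the $k$th round with awake set $A$ receive the feedback $Y_{A,k}$. This realizes the policy of Step 1. Write $Y$ for the collection of tapes.

Let $n_A$ count the occurrences of $A$ up to round $t$. Let $\mathcal G$ be the event that $n_A\ge t\Gamma(A)/2$ for all $A$. Its complement has probability exponentially small in $T$. Define
$$\bar L_i=\mathbb E[L_i(H_t)\mid Y],\qquad F_i=\bar L_i+\mathbb E[I\{\mathcal G\}V_i(H_t)\mid Y].$$

Each fixed value of $Y$ defines a policy. Since $V_i\ge0$, Lemma 2(b) gives $F_i\le B_i+\mathbb E[G_{i,t}\mid Y]$. Applying Lemma 1(a) round by round gives $\mathbb Ee^{G_{i,t}}\le1$. With Jensen's inequality we obtain
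$$F_i\ge\bar L_i,\qquad \mathbb Ee^{F_i}\le e^{B_i}. \tag{9}$$

By (7),
$$\bar L_i=\sum_{A\ni i}\Big(\alpha_iZ_A-\beta_i\frac{t\Gamma(A)}T\Big),\qquad Z_A=\sum_{k=1}^T\mathbb P(n_A\ge k)\frac{Y_{A,k}-\theta}{\sigma\sqrt T}.$$
The variance of $Z_A$ is $\mathbb E\min(n_A,n_A')/T$, where $n'_A$ is an independent copy of $n_A$. This tends to $\tau_A$. The summands of $Z_A$ are independent and $O(T^{-1/2})$, so $Z_A$ converges in law to $\mathcal N(0,\tau_A)$. Also, $\bar L_i\le F_i\le e^{F_i}$ shows that $F_i$ is bounded in $L^1$.

*Step 3: Splitting over voter sets.* Let $\mathbb E_A$ average over the tape $Y_A$, and let $D_A=\mathrm{Id}-\mathbb E_A$. These operators commute, and each has norm at most 2 on $L^1$.

For a function $\Phi$ on records, put $\Phi^*=\mathbb E[I\{\mathcal G\}\Phi(H_t)\mid Y]$. Fix the counts $\mathbf n=(n_{A'})_{A'\in\mathcal A}$ and all tapes other than $Y_A$. Then $\Phi(H_t)$ depends only on the number of ones among the first $n_A$ bits of $Y_A$. Lemma 3 and Jensen's inequality give
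$$\|D_A\Phi^*\|_1\le C_\theta\sqrt T\;\mathbb E[I\{\mathcal G\}\zeta(\mathbf n)],\qquad \zeta(\mathbf n)=\mathbb E\big[\,|\nabla_A\Phi(H_{t-1})|\;\big|\;\mathbf n,\,E_t=A\big].$$
On $\mathcal G$ we have $\mathbb P(E_t=A\mid\mathbf n)=n_A/t\ge\Gamma(A)/2$. Hence
$$\|D_A\Phi^*\|_1\le\frac{2C_\theta\sqrt T}{\Gamma(A)}\,\mathbb E\big[I\{E_t=A\}\,|\nabla_A\Phi(H_{t-1})|\big].$$

Since $|L_i|=O(\sqrt T)$, we have $F_i=Q_i^*+o(1)$ uniformly in $Y$. Apply the last bound to $\Phi=Q_i$ and to $\Phi=Q_i-Q_j$. By (5) and (8),
$$\|D_AF_i\|_1\to0\quad(i\notin A),\qquad \|D_A(F_i-F_j)\|_1\to0\quad(i,j\in A). \tag{10}$$

It follows that $\|D_AD_{A'}F_i\|_1\to0$ whenever $A\ne A'$. If one of the two sets omits $i$, this is immediate from (10). Otherwise choose $j$ in exactly one of them, say $j\in A\setminus A'$, and apply (10) to both terms of
$$D_AD_{A'}F_i=D_{A'}D_A(F_i-F_j)+D_AD_{A'}F_j.$$

Now expand $F_i=\prod_A(\mathbb E_A+D_A)F_i$. The number of terms does not depend on $T$. Every term with at least two factors $D$ tends to zero in $L^1$. The term whose only such factor is $D_A$ equals $\mathbb E[F_i\mid Y_A]-\mathbb EF_i$. By (10), it tends to zero if $i\notin A$, and it is the same up to $o(1)$ for all $i\in A$. For each nonempty $A$, let $W_A$ be this term for one fixed member of $A$. With $m_i=\mathbb EF_i$, we get
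$$\Big\|F_i-m_i-\sum_{A\ni i}W_A\Big\|_1\to0. \tag{11}$$

*Step 4: The limit.* The pairs $(W_A,Z_A)$ are independent and bounded in $L^1$, and the $m_i$ are bounded. Pass to a subsequence on which the pairs converge in law and the $m_i$ converge. We keep the same names for the limits. The limit pairs are independent, and $Z_A\sim\mathcal N(0,\tau_A)$. Put
$$\Lambda_{A,i}=v_iZ_A-\frac{v_i^2\tau_A}{2\rho}.$$
By (9), (11) and Fatou's lemma,
$$\sum_{A\ni i}\Lambda_{A,i}\le m_i+\sum_{A\ni i}W_A\quad\text{a.s.},\qquad e^{m_i}\prod_{A\ni i}\mathbb Ee^{W_A}\le e^{B_i}.$$

In particular, each $\mathbb Ee^{W_A}$ is finite. Set $W_A'=W_A-\ln\mathbb Ee^{W_A}$. Then $\sum_{A\ni i}(\Lambda_{A,i}-W'_A)\le B_i$ almost surely. Essential suprema add over independent summands. So the numbers $b_{A,i}=\operatorname{ess\,sup}(\Lambda_{A,i}-W_A')$ are finite and satisfy
$$\sum_{A\ni i}b_{A,i}\le B_i. \tag{12}$$

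*Step 5: Recovering the priors.* For a fixed $A$, the events $\mathcal E_i=\{|Z_A-v_i\tau_A|<\mu\tau_A/2\}$ are disjoint. Therefore
$$1=\mathbb Ee^{W_A'}\ge\sum_{i\in A}e^{-b_{A,i}}\,\mathbb E\big[e^{\Lambda_{A,i}}I\{\mathcal E_i\}\big].$$
A Gaussian change of mean and Chebyshev's inequality give
$$\mathbb E\big[e^{\Lambda_{A,i}}I\{\mathcal E_i\}\big]=e^{-v_i^2\tau_A(1/\rho-1)/2}\,\mathbb P\Big(|Z_A|<\frac{\mu\tau_A}2\Big)\ge e^{-\mu^2N^2(1/\rho-1)/2}\Big(1-\frac8{\mu^2\Gamma(A)}\Big).$$

Given $\varepsilon>0$, first choose $\mu$ large. Then choose $\theta$ with $\rho$ close to 1, which is possible because $c_\ell=1$. This makes the last expression at least $e^{-\varepsilon}$ for every $A$. Thus $\sum_{i\in A}e^{-b_{A,i}-\varepsilon}\le1$, and some probability vector $\pi_A$ has $\ln(1/\pi_A(i))\le b_{A,i}+\varepsilon$ for all $i\in A$.

By (12), inequality (6) holds with $B_i+\varepsilon|\mathcal A|$ in place of $B_i$. Let $\varepsilon\to0$ and take a limit point of the vectors $\pi_A$. This proves (iii). □

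### C. Consequences

**Corollary 1.** *Let the loss satisfy (1) and (2).*

*(a) If $\mathcal A$ is invariant under permutations of the experts, the least bound that an order-free rule can guarantee for all experts and all horizons is*
$$\frac{c_\ell}N\sum_{\emptyset\ne A\in\mathcal A}|A|\ln|A|.$$

*(b) Suppose that $K$ sets of $\mathcal A$ contain both experts 1 and 2. If an order-free rule guarantees finite bounds $B_1,\dots,B_N$ for all horizons, then $\max(B_1,B_2)\ge c_\ell K\ln2$.*

*Proof.* For (a), average (6) over $i$ and use $\sum_{i\in A}\ln(1/\pi_A(i))\ge|A|\ln|A|$. By symmetry, uniform priors attain this average for every expert. For (b), add (6) for $i=1,2$ and use $\pi_A(1)\pi_A(2)\le1/4$. □

Part (a) covers the symmetric availability assumed in [1]. Under log loss, if the voter sets are all sets of size $k$, the value is $\binom{N-1}{k-1}\ln k$. If every set can occur, it is
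$$\sum_{k=1}^N\binom{N-1}{k-1}\ln k=2^{N-1}\big(\ln(N/2)+o(1)\big).$$

**TABLE I.** Log-loss regret bounds when every voter set can occur.

| $N$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Rule (3) | 0.69 | 1.10 | 1.61 | 2.30 |
| Best order-free rule | 0.69 | 2.48 | 16.52 | 851.18 |

Part (b) bears on fake identities, the concern of DSybil [13]. Suppose that two trusted experts always vote, while $k$ other identities come and go freely. If an order-free rule promises each of these identities any finite bound, however weak, then its log-loss bound for one of the trusted experts is at least $2^k\ln2$. Rule (3) has no such difficulty. With initial weight close to $1/2$ on each trusted expert, it keeps both of their bounds close to $\ln2$ and all other bounds finite.

## V. LOWER BOUND OVER A FINITE HORIZON

The proof of Theorem 1 does not say how many rounds are needed. We now give a quantitative bound. From here on the loss is log loss, $\mathcal A$ contains all sets, and $\theta=1/2$.

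Let $N\ge3$ and $T\ge2$, and let $\Gamma$ be uniform. Put
$$d=\min\{N-2,\lceil\log_2T\rceil\},\qquad \delta=\min\Big\{\frac1{12000\,d},\sqrt{\frac{2^d}{40\,T}}\Big\},\qquad S=\delta^2T.$$
Expert 1 votes $1/2+\delta/4$. Every other expert votes $1/2$, so $L_i=0$ for $i\ge2$. Fix an order-free rule, and let $B$ be its largest expected regret over all experts and policies. We may assume $B<\infty$.

Say that the feedback has *bias* $m$ if it equals 1 with probability $(1+m)/2$. The expected gain of any rating is then at most the relative entropy from a fair coin,
$$\tfrac{1+m}2\ln(1+m)+\tfrac{1-m}2\ln(1-m)\le m^2. \tag{13}$$
The expected gain of expert 1 is
$$m\operatorname{artanh}(\delta/2)+\tfrac12\ln(1-\delta^2/4).$$
This is at least $-\delta^2$ for $|m|\le\delta$, at least $-0.13\,\delta^2$ for $m=0$, and at least $0.37\,\delta^2$ for $m=\delta$.

For $\gamma\in[-\delta,\delta]^{\mathcal A}$, let $\mathbb E_\gamma$ refer to the policy that uses bias $\gamma_A$ whenever $A$ is awake. Define
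$$U_i(\gamma)=\frac1T\sum_{t=1}^T\mathbb E_\gamma Q_i(H_t),\qquad \kappa=4\delta(B+S).$$

**Lemma 4.** *If $\gamma$ and $\gamma'$ differ only on sets that omit $i$, then $|U_i(\gamma)-U_i(\gamma')|\le\kappa$. If they differ only on sets that contain both $i$ and $j$, then the values of $U_i-U_j$ at $\gamma$ and $\gamma'$ differ by at most $2\kappa$.*

*Proof.* Each expert is awake with probability $1/2$, so the gain bounds above give $\mathbb E_\gamma R_{i,T}\ge-S$. Lemma 2(c) with $\eta=1/4$ yields
$$\sum_t\mathbb E_\gamma|e_i(H_{t-1},E_t)|\le4(B+S).$$
The rounds are i.i.d., and a function $\Phi$ of the record is symmetric in them. Differentiating the product measure, as in the Margulis–Russo formula, gives
$$\frac{\partial}{\partial\gamma_A}\mathbb E_\gamma\Phi(H_t)=\frac t2\,\Gamma(A)\,\mathbb E_\gamma\nabla_A\Phi(H_{t-1}).$$
Integrate along the segment from $\gamma$ to $\gamma'$, on which each coordinate moves by at most $2\delta$. By (5), the moving coordinates have $\nabla_AQ_i=e_i$ in the first case, and $\nabla_A(Q_i-Q_j)=e_i-e_j$ in the second. Using $t\le T$ gives both bounds. □

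**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $N\ge3$ and $T\ge2$. Let each expert be awake independently with probability $1/2$ and vote as above. For every order-free rule, some expert $i$ and some policy give, under log loss,*
$$\mathbb ER_{i,T}\ge c_0\min\{T/\ln^2T,\ 2^N\}.$$

*Proof.* Let $\mathcal C$ be the family of sets that contain both 1 and 2. For $0\le k\le d$, divide $\mathcal C$ into $2^k$ classes according to $A\cap\{3,\dots,k+2\}$. Give each class an independent uniform sign. Let $\gamma^{(k)}$ equal $\delta$ times that sign on the class, and 0 outside $\mathcal C$. Put $u_k=\mathbb EU_2(\gamma^{(k)})$. We show that $u_0$ is large, that $u_d$ is small, and that consecutive terms are close.

Let $\gamma^+$ equal $\delta$ on $\mathcal C$ and 0 elsewhere. Under $\gamma^+$, expert 1 gains at least $(0.37-0.13)\delta^2/4$ per round in expectation. Lemma 2(a) gives $U_1(\gamma^+)\ge S/40$, and also $U_2\ge0$ everywhere. Lemma 2(b) gives $U_1(0)\le B$. By Lemma 4,
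$$U_2(\gamma^+)\ge S/40-B-2\kappa.$$
Since $\gamma^{(0)}=\gamma^+$ with probability $1/2$,
$$u_0\ge S/80-B/2-\kappa. \tag{14}$$

Next let $1\le k\le d$ and $j=k+2$. Split any $\gamma$ supported on $\mathcal C$ as $\gamma^{\rm in}+\gamma^{\rm out}$, according to whether the set contains $j$. Apply Lemma 4 to $U_2-U_j$ at the pair $(\gamma,\gamma^{\rm out})$, and to $U_j$ at the pairs $(\gamma,\gamma^{\rm in})$ and $(\gamma^{\rm out},0)$. This gives
$$\big|U_2(\gamma)-U_2(\gamma^{\rm out})-U_j(\gamma^{\rm in})+U_j(0)\big|\le4\kappa.$$
The part $\gamma^{\rm in}$ has the same law for $\gamma^{(k-1)}$ as for $\gamma^{(k)}$, and so does $\gamma^{\rm out}$. Only their joint law changes. Taking expectations,
$$|u_k-u_{k-1}|\le8\kappa. \tag{15}$$

Finally, draw $\gamma^{(d)}$ at random and run its policy. Given the past and $E_t\in\mathcal C$, the bias of $y_t$ is $\delta\xi_t$, where $\xi_t$ is the posterior mean of the sign of the class of $E_t$. Outside $\mathcal C$ the bias is zero.

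Condition on the awake sets, and suppose that this class has occurred $n$ times before. By (13), the mutual information between its sign and the past feedback is at most $n\delta^2$. Pinsker's inequality then gives $\mathbb E\xi_t^2\le2n\delta^2$. We have $\Gamma(\mathcal C)=1/4$, and each class has probability $2^{-d}/4$. By (13) again, the expected gain of the rule in any round is at most
$$\frac14\cdot\delta^2\cdot2\delta^2\cdot\frac{T}{4\cdot2^d}=\frac{\delta^2S}{8\cdot2^d}\le\frac{\delta^2}{320}.$$
The same bound holds when the gain is counted only if expert 2 is awake. Lemma 2(b), averaged over $\gamma^{(d)}$, yields
$$u_d\le B+S/320. \tag{16}$$

Combining (14)–(16),
$$\frac{3S}{320}\le\frac32B+9d\kappa\le\frac32B+0.003\,(B+S).$$
Hence $B\ge S/240$. The theorem follows because $S=\min\{T/(12000d)^2,\,2^d/40\}$, with $d\le3\ln T$ and $2^d\ge\min\{2^{N-2},T\}$. □

The constant rating $1/2$ has regret at most $T\ln2$, and Theorem 1 gives a rule with regret at most $2^{N-1}\ln N$. So Theorem 2 is tight up to a factor polylogarithmic in $\min\{T,2^N\}$.

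## VI. RULES WITH ADDITIONAL MEMORY

A *rule with an $s$-bit note* has the form
$$\hat y_t=\varphi\big(H_{t-1},z_{t-1},E_t,(x_t^i)_{i\in E_t}\big),$$
where $z_{t-1}\in\{0,1\}^s$ is an arbitrary function of the ordered sequence of the first $t-1$ rounds. This includes every deterministic algorithm with $s$ bits of running state and free access to the record.

**Theorem 3.** *Consider log loss with unrestricted awake sets.*

*(a) For every $T$, some rule with a note of $N\lceil\log_2(2NT)\rceil$ bits has $R_{i,T}\le\ln(2N)$ for all experts and all sequences.*

*(b) There are absolute constants $c,C>0$ such that the following holds for $B\ge2$ and $T\ge CNB\ln B$. If a rule with an $s$-bit note has $R_{i,T}\le B$ for all experts and all sequences, then*
$$s+1\ge\frac{cN}{\ln^3B}.$$

*Proof.* (a) Run (3), and after each update round every weight up to a multiple of $1/(NT)$. The total weight stays at most 2, so the weights fit in the note. Also $p_{T+1}^i\ge e^{R_{i,T}}/N$, which gives the bound.

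(b) We use a direct-sum argument. Let $T_0=\lceil C_1B\ln^2B\rceil$ and $N_0=\lceil\log_2T_0\rceil+2$. If the absolute constant $C_1$ is large enough, the bound of Theorem 2 for $N_0$ experts and $T_0$ rounds is at least $3B$. If $N<N_0$, the claim holds for small $c$, because $N_0=O(\ln B)$. Otherwise let $n=\lfloor N/N_0\rfloor$.

*One hard distribution.* With the votes of Theorem 2, there are finitely many pairs consisting of a target expert and a sequence of $T_0$ rounds. The order-free rules with ratings in $(0,1)$ form a convex set, on which each regret is a finite convex function. By the minimax theorem, there is a law $\mathcal P$ on these pairs under which every such rule has expected regret at least $3B$ to the target $J$.

Let $\chi_k=I\{J\in E_k\}$. Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. Under $\mathcal P$, the infimum of the expected regret in round $k$ over order-free rules is
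$$\bar r_k=\mathbb P(\chi_k=1)\,\mathsf H(y_k\mid H_{k-1},E_k,\chi_k=1)-\mathbb E[\chi_k\,\ell(x^J,y_k)].$$
Different rounds can be optimized separately, so $\sum_{k\le T_0}\bar r_k\ge3B$. Also $\bar r_k\le\ln2$.

*Interleaving.* Form $n$ disjoint panels of $N_0$ experts. Draw a target and a sequence from $\mathcal P$ for each panel, independently. In each of $2nT_0$ rounds, choose a panel uniformly at random and play its next round. If that panel has finished, play an empty round with feedback 0. Pad with such rounds up to $T$. This is possible for large $C$, because $2nT_0=O(NB\ln B)$.

By Chebyshev's inequality, a given panel fails to finish with probability at most $2/T_0$. If $\psi_k$ is the probability that its $k$th round is played, then
$$\sum_{k\le T_0}\psi_k\bar r_k\ge3B-2. \tag{17}$$

*The value of the note.* Fix a round $t\le2nT_0$ and condition on the earlier choices of panels. Let $\mathbf H$ be the tuple of the panels' current records. It determines $H_{t-1}$. Let $X_j=(\chi,E,y)$ describe the next round of panel $j$, and let $X_j$ be constant if that panel has finished. The $X_j$ are independent given $\mathbf H$. Therefore
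$$\sum_{j=1}^n\mathsf I(X_j;z_{t-1}\mid\mathbf H)\le\mathsf I(X_1,\dots,X_n;z_{t-1}\mid\mathbf H)\le s\ln2. \tag{18}$$

The panel chosen in round $t$ is independent of all these variables. Suppose it is an unfinished panel $j$, about to play its $k$th round. The rating is a function of $(\mathbf H,z_{t-1},E)$, so
$$\begin{aligned}\mathbb E[\chi\,\ell(\hat y_t,y)]&\ge\mathbb P(\chi=1)\,\mathsf H(y\mid\mathbf H,z_{t-1},E,\chi=1)\\&\ge\mathbb P(\chi=1)\,\mathsf H(y\mid\mathbf H,E,\chi=1)-\mathsf I(X_j;z_{t-1}\mid\mathbf H).\end{aligned}$$
The second step is the chain rule. By independence, the records of the other panels can be dropped from the last entropy. The expected regret to the target of panel $j$ in this round is therefore at least $\bar r_k-\mathsf I(X_j;z_{t-1}\mid\mathbf H)$. The other targets are asleep.

By (18), the subtracted term is at most $s/n$ on average over $j$. Summing over all rounds and using (17), the $n$ targets have total expected regret at least $n(3B-2)-2T_0s$. By assumption this total is at most $nB$. Hence
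$$s\ge\frac{n(B-1)}{T_0}\ge\frac{NB}{4N_0T_0}\ge\frac{cN}{\ln^3B}.\qquad\square$$

Take $B=\ln(2N)$, with $N$ large and $T\ge N\ln^2N$ polynomial in $N$. The number of bits needed beyond the record then lies between $\Omega(N/(\ln\ln N)^3)$ and $O(N\ln N)$. The upper bound is attained by the rounded rule (3), which does not use the record at all.

## VII. CONCLUSION

For the losses (1)–(2), we determined exactly the horizon-independent guarantees that an unordered voting record can support against arbitrary feedback. Sharing experience between different sets of voters cannot improve any of them. Under log loss, the running weights of [1], [2] do share experience, and we showed that an order-dependent state of nearly the same size is necessary to match their bound.

Adversarial feedback is essential to these results. If whole rounds are i.i.d., one can average the rating of (3) over all orderings of the record. By convexity and exchangeability, this order-free rule has expected regret at most $\ln N$. Our lower bounds therefore do not conflict with convergence results for i.i.d. data.

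Two questions remain open. We have not closed the logarithmic gaps in Theorems 2 and 3. We also do not know whether a fixed number of bits of running state can enlarge the region (6).
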